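\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\Just}{\textbf{Justify}}
\newcommand{\opp}{{\bar\alpha}}
\newcommand{\pr}{\mathit{Pr}}
\newcommand{\jl}{\mathit{jl}}
\newcommand{\dju}{\mathit{dj}}
\newcommand{\vol}{\mathit{vol}}

\title{Greedy Justifications and Tight Bounds for Tangle Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Tangle learning is a practical parity game solver that is usually classified
as exponential. We prove that its worst-case running time on games with $m$
edges is $2^{\Theta(\sqrt{m\log m})}$. The lower bound holds for every solver
that maintains a safe justification and creates new cycles only greedily, that
is, by a \Just{} step at a node that has no direct justification of a higher
level. Such a solver may choose its steps nondeterministically, restart, and
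reuse every cycle it has seen. Tangle learning is therefore optimal in this
class, up to the constant in the exponent. Greedy solvers that use only
\Just{} steps and resets need $2^{\Omega(m)}$ steps.
\end{abstract}

\section{Introduction}
In a parity game, the players Even (0) and Odd (1) move a token forever along
the edges of a directed graph. The parity of the highest priority that the
token visits infinitely often decides who wins. Solvers for these games are
used in model checking and reactive synthesis.

Parity games can be solved in quasi-polynomial time~\cite{calude,parys}, and
recent preprints report polynomial algorithms of high degree, for example
$O(m+N^{40}(d+1))$ operations for $N$ nodes, $m$ edges and $d$
priorities~\cite{comin}. Practical solvers rely on other methods, among them
Zielonka's algorithm~\cite{zielonka}, priority promotion~\cite{pp} and tangle
learning~\cite{tl}. Lapauw, Bruynooghe and Denecker~\cite{lbd} obtained versions
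of the first two by ordering the applications of a single operation, \Just.
They observed that tangle learning does not fit this pattern, and listed all
three algorithms as exponential. They also asked what role justifications can
play in a quasi-polynomial algorithm, and whether the growth of the
justification is a good guide for choosing steps.

We determine what a better order of steps and a better memory of earlier work
can achieve in the worst case. We keep one habit of attractor-based solvers: a
node that can be attracted to a higher priority is not used to close a new
cycle. We call solvers with this habit \emph{greedy}. The results are as
follows.
\begin{enumerate}
\item Tangle learning is greedy, and it is subexponential. It runs in time
$2^{O(\sqrt{m\log m})}$ and also in time $N^{O(\sqrt N)}$
(Theorem~\ref{th:upper}).
\item Every greedy solver that works with safe justifications needs
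$2^{\Omega(\sqrt{m\log m})}$ steps on some games, even if it knows the solution
and can reuse old cycles for free (Theorem~\ref{th:lower}).
\item With only \Just{} steps and resets, the lower bound for greedy solvers
rises to $2^{\Omega(m)}$ (Theorem~\ref{th:plain}). The same bound holds for the
rule that always maximizes the justification size (Corollary~\ref{co:size}).
\end{enumerate}
The closest earlier result is van Dijk's Two Counters family~\cite{tc}, which
gives a lower bound of $2^{\Omega(\sqrt m)}$ for tangle learning and several
other specific algorithms. To our knowledge, no subexponential upper bound was
known for tangle learning.

Section~\ref{sec:just} recalls safe justifications, and Section~\ref{sec:runs}
defines greedy runs. Tangle learning is analysed in Section~\ref{sec:tl}. The
two lower bounds are in Sections~\ref{sec:lower} and~\ref{sec:plain}, followed
by a discussion of related work. Section~\ref{sec:concl} concludes.

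\section{Safe justifications}\label{sec:just}
A parity game $(V,E,O,\pr)$ has an owner function $O:V\to\{0,1\}$ and a
priority function $\pr:V\to\mathbb N$. Every node has a successor. The game has
$N$ nodes, $m$ edges and $d$ distinct priorities, so $d\le N\le m$. We write
$\opp=1-\alpha$ for the opponent of player $\alpha$. An $\alpha$-node is a node
owned by $\alpha$. An infinite path is won by the parity of the highest
priority that it visits infinitely often. Cycles are simple, and a cycle is won
by the parity of its highest priority. The \emph{default winner} of $v$ is
$\pr(v)\bmod 2$. Logarithms have base 2. The definitions in this section are
those of~\cite{lbd}.

Let $H:V\to\{0,1\}$ be a \emph{hypothesis} about the winners. A \emph{direct
justification} of $v$ for $\alpha$ consists of one outgoing edge if $v$ is an
$\alpha$-node, and of all outgoing edges otherwise. It \emph{wins} $v$ for
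$\alpha$ if all its edges end in nodes with hypothesis $\alpha$. At most one
player can win $v$ in this way.

A \emph{justification} is a triple $J=(V,D,H)$ with $D\subseteq E$. A node is
\emph{justified} if it has an outgoing edge in $D$. Paths, cycles and
reachability in $J$ refer to $(V,D)$, and every node reaches itself. The
\emph{level} $\jl(v)$ is the least priority of an unjustified node reachable
from $v$, or $\infty$ if there is none. The level $\jl(\dju)$ of a direct
justification is the least level of the end nodes of its edges.

\begin{definition}[Safe justification]
A justification is \emph{safe} if
(i) the edges in $D$ leaving a justified node $v$ form a direct justification
that wins $v$ for $H(v)$,
(ii) every infinite path is won by the hypothesis of its nodes,
(iii) the hypothesis of an unjustified node is its default winner, and
(iv) $\jl(v)\ge\pr(v)$ for all $v$.
\end{definition}

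The \emph{empty} justification has $D=\emptyset$ and is safe. A safe
justification without unjustified nodes is a \emph{solution}: its hypothesis
gives the true winners, and $D$ contains winning strategies. We often use the
following consequences of safety without mention.
\begin{itemize}
\item The hypothesis is constant along paths.
\item A node whose hypothesis is not its default winner is justified.
\item A node that is reachable from $v$ and has priority below $\jl(v)$ is
justified.
\end{itemize}

To \emph{reset} a node $v$ is to make all nodes that reach $v$ unjustified and
to give them their default winners. This preserves safety.

\begin{definition}[\Just]
Let $J$ be safe and let $\dju$ win $v$ for $\alpha$. The step
$\Just(J,v,\dju)$ is executable if $v$ is unjustified and $\jl(\dju)\ge\pr(v)$,
or $v$ is justified and $\jl(\dju)>\jl(v)$. If $H(v)\ne\alpha$, the step first
resets $v$. It then sets $H(v)=\alpha$ and makes $\dju$ the set of edges
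leaving $v$.
\end{definition}

The \emph{size} of $J$ lists the number of justified nodes of each level, from
$\infty$ downwards. Sizes are ordered lexicographically. Every executable step
preserves safety and strictly increases the size, and some step is executable
unless $J$ is a solution~\cite[Lemmas 1--3]{lbd}.

\section{Closings and runs}\label{sec:runs}
A \emph{closing} is a \Just{} step that creates a cycle which was not present
just before the step.

\begin{lemma}\label{le:closing}
If $\Just(J,v,\dju)$ is a closing, then $v$ is unjustified in $J$, the step
changes no hypothesis, and $\jl(\dju)=\pr(v)$. Every created cycle contains
$v$ and has highest priority $\pr(v)$.
\end{lemma}
\begin{proof}
A created cycle uses an edge $(v,w)\in\dju$. If the step changed $H(v)$, then
$w\neq v$ and the reset would leave no edge into $v$. So there is no reset, and
every node $x$ of the cycle reaches $v$ in $J$. In particular
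$\jl(\dju)\le\jl(w)\le\jl(v)$. As the step is executable, $v$ is unjustified and
$\jl(\dju)=\pr(v)$. Finally, $\pr(x)\le\jl(x)\le\pr(v)$. \qed
\end{proof}

\begin{definition}[Greedy closing]
A closing at $v$ is \emph{greedy} if, just before it, no direct justification
that wins $v$ has a level above $\pr(v)$.
\end{definition}

\begin{definition}[Runs]
A \emph{run} is a sequence $J_0,\dots,J_r$ of safe justifications that starts
with the empty justification and ends with a solution.
\begin{itemize}
\item In a \emph{plain run}, every step is a \Just{} step or a reset.
\item In a \emph{learning run}, every step is a closing or a \emph{recall}. A
recall moves from $J_i$ to any safe justification all of whose cycles have
occurred in $J_0,\dots,J_i$.
\end{itemize}
A run is \emph{greedy} if all its closings are greedy.
\end{definition}

Every plain run is a learning run. The three algorithms of~\cite{lbd} produce
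plain runs. They leave open which direct justification is taken, and they are
greedy when they take one of maximal level.

A single recall can perform any attractor computation, undo earlier work, or
combine cycles that were found at different times. No restriction is placed on
how the steps of a run are chosen.

\section{Tangle learning}\label{sec:tl}
\subsection{The algorithm}
We restate the algorithm of van Dijk~\cite{tl}.

\begin{definition}[Tangle]
A \emph{tangle} of $\alpha$ is a set $U$ of nodes together with a \emph{witness
graph} on $U$. This graph contains one edge of each $\alpha$-node of $U$, and
all edges from $\opp$-nodes of $U$ to $U$. It is strongly connected, it has a
cycle, and all its cycles are won by $\alpha$. The \emph{escapes} of $U$ are
the successors outside $U$ of its $\opp$-nodes.
\end{definition}

The highest priority in $U$ has parity $\alpha$. So the set $U$ determines the
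player and the escapes.

The algorithm maintains the set $G$ of unsolved nodes, initially $V$, and a set
$T$ of tangles, initially empty. A \emph{round} divides $G$ into regions. Start
with $R=G$. Let $p$ be the highest priority in $R$ and let $\alpha=p\bmod 2$.
The \emph{region} $Z_p$ of $\alpha$ starts with the nodes of priority $p$ in
$R$, its \emph{top nodes}. It is extended as long as one of these rules
applies.
\begin{enumerate}
\item Add an $\alpha$-node of $R$ that has an edge into $Z_p$, and pick this
edge.
\item Add an $\opp$-node of $R$ whose successors in $R$ all lie in $Z_p$.
\item Add a tangle $U\in T$ of $\alpha$ with $U\subseteq R$, if it has an escape
in $R$ and all its escapes in $R$ lie in $Z_p$. For the newly added
$\alpha$-nodes, pick their witness edges.
\end{enumerate}
Each top $\alpha$-node then picks an edge into $Z_p$, if it has one. Consider
the graph on $R$ formed by these picked edges and the edges of $\opp$-nodes. A
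\emph{closed set} of the region is a bottom strongly connected component of
this graph that lies in $Z_p$ and in which every $\alpha$-node has picked an
edge. The round continues with $R\setminus Z_p$ until no node is left.

At the end of the round, the closed sets are added to $T$. If one of them has
no escape in $G$, it is won by its player. It is then extended within $G$ by
rules 1 and 2 and removed from $G$. This ends a \emph{phase}. The algorithm
stops when $G$ is empty. (In~\cite{tl}, the last round of a phase is cut short
when such a set is found. This affects none of the arguments below.)

Two facts hold whenever a region is computed.
\begin{description}
\item[(T1)] Every node of $R$ has a successor in $R$. A node of $R$ has no edge
to an earlier region of its owner, or to a solved node won by its owner.
\item[(T2)] In the graph above, every node of $Z_p$ reaches a top node within
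$Z_p$. A cycle in $Z_p$ that avoids the top nodes lies in the witness graph of
a tangle of $\alpha$ in $T$.
\end{description}
The first fact holds because every removed set was closed under rules 1 and 2.
The second follows by induction on the order in which nodes are added. An edge
within $R$ from a non-top node of $Z_p$ leads to an earlier node or to a node
added with the same tangle. Moreover, every node of an added tangle reaches an
earlier node, since the witness graph is strongly connected and has an escape
in $Z_p$. By these facts, closed sets are tangles, and the last region of a
round contains a closed set.

\begin{proposition}\label{pr:tlrun}
An execution of tangle learning with $\rho$ rounds gives a greedy learning run
with at most $N\rho$ closings.
\end{proposition}
\begin{proof}
We maintain that the cycles of all witness graphs in $T$ have occurred in the
run, and that the solved nodes are justified with level $\infty$.

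After $Z_p$ is computed, define $J$ as follows. Solved nodes keep their edges.
In each region computed so far, the non-top nodes get the player of the region
as hypothesis. They get their picked edge if this player owns them, and all
their edges otherwise. All other nodes are unjustified. By (T1) and (T2), $J$
is safe, all nodes of $Z_p$ have level $p$, and a recall can move to $J$.

For each closed set $U$ of $Z_p$, recall $J$ and justify the top nodes of $U$
one by one, using their picked edge or all their edges. These steps are
executable by (T1). As long as a top node $v\in U$ is unjustified, all nodes of
$Z_p$ keep level $p$. Indeed, each reaches a top node. If that node is
justified then it lies in $U$, and a path in $U$ from it towards $v$ meets an
unjustified top node. The nodes of $R\setminus Z_p$ have levels below $p$. By
(T1), every direct justification that wins $v$ for $\alpha$ has an edge into
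$R$, so its level is at most $p$. Hence the closings are greedy, and afterwards
the witness graph of $U$ has occurred.

If $U$ has no escape in $G$, it now has level $\infty$, and extending it by
rules 1 and 2 creates no cycle. Each node is used for at most one closing per
round. \qed
\end{proof}

\subsection{Counting the rounds}
The regions grow lexicographically, like the size of a justification. The next
lemma shows that each increase contains a whole new tangle.

\begin{lemma}\label{le:growth}
Consider two consecutive rounds of a phase, with regions $Z_p$ and $Z'_p$,
computed from the tangle sets $T\subseteq T'$. There are a priority $p$ and a
tangle $U\in T'$ such that
(i) the regions above $p$ are equal in the two rounds,
(ii) $Z'_p\supseteq Z_p\cup U$ and $U\cap Z_p=\emptyset$, and
(iii) no tangle of $T$ has node set $U$.
\end{lemma}
\begin{proof}
If the regions above $p$ are equal, then $Z_p$ and $Z'_p$ are computed in the
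same set $R$, so $Z_p\subseteq Z'_p$.

We first show that some region changes. Take a closed set $W$ of the first
round, of player $\alpha$. It has an escape in $G$, because the phase
continues. Its escapes in $G$ lie in higher regions, which belong to $\alpha$
by (T1). Let $Z_q$ be the lowest region that contains one of them. If no region
above $q$ changes, then rule 3 puts $W$ into $Z'_q$, so $Z'_q\ne Z_q$.

Let $p$ be the highest priority whose region changes. The set $Z_p$ is closed
under the three rules for $T$, but not under those for $T'$. So rule 3 applies
to $Z_p$ and some $U\in T'\setminus T$ with $U\not\subseteq Z_p$. This $U$ was a
closed set of the first round. It lies in a single region, and is therefore
disjoint from $Z_p$. The condition of rule 3 depends only on the node set of a
tangle, which gives (iii). \qed
\end{proof}

\begin{theorem}\label{th:upper}
Tangle learning takes $O\bigl(N^2\,4^{\sqrt{m\log(d+1)}}\bigr)$ rounds. Its
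running time is $2^{O(\sqrt{m\log(d+1)})}$, and also $N^{O(\sqrt N)}$.
\end{theorem}
\begin{proof}
Let $\vol(U)$ be the sum of the out-degrees of the nodes of $U$, and fix an
integer $\kappa\ge1$. For each transition between consecutive rounds of a
phase, fix $p$ and $U$ as in Lemma~\ref{le:growth}. Call the transition
\emph{light} if $\vol(U)\le\kappa$, and \emph{heavy} otherwise.

By (iii), different transitions of a phase have different sets $U$. A strongly
connected set $U$ can be described by one of its nodes and $\vol(U)$ bits: run
a breadth-first search inside $U$ from that node, and record for every scanned
edge whether it ends in $U$. So a phase has at most $N2^\kappa$ light
transitions.

Now consider a block of consecutive rounds joined by heavy transitions. Keep a
counter $c_p$ for every priority, initially 0. At a transition with priority
$p$, increase $c_p$ by one and set the counters of lower priorities to 0. By
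(i) and (ii), we always have $\vol(Z_p)\ge\kappa c_p$, where $Z_p=\emptyset$ if
there is no region of priority $p$. The regions are disjoint, so
$\sum_p c_p\le m/\kappa$. There are at most $(d+1)^{m/\kappa}$ such counter
vectors, and the vector increases lexicographically at each transition. This
bounds the number of rounds in the block.

There are at most $N$ phases, so the number of rounds is at most
\[ N\,(N2^\kappa+1)\,(d+1)^{m/\kappa}. \]
Take $\kappa=\lceil\sqrt{m\log(d+1)}\rceil$. The same argument with $|U|$ in
place of $\vol(U)$ gives $N(N^\kappa+1)(d+1)^{N/\kappa}$ rounds, and then we take
$\kappa=\lceil\sqrt N\rceil$. A round adds at most $N$ tangles and takes time
polynomial in $m$ and $|T|$. The time bounds follow. \qed
\end{proof}

\section{A lower bound for learning runs}\label{sec:lower}
We build a counter with $n$ layers, each holding one digit. A cycle in a layer
spells out the digits of all higher layers, so it is of no use once one of
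these digits has changed. To close it greedily, a solver must first let the
layer below count to its end.

\subsection{The games}
Let $n,t\ge1$ and $q=2^t-1$. A \emph{digit} is a number in $\{0,\dots,q\}$,
written with $t$ bits. A \emph{stage} is a pair $(k,j)$ with $1\le k\le n$ and
$1\le j\le q$. Stages are ordered lexicographically, and we put
$\pi(k,j)=6((k-1)q+j)$.

The game $\mathcal G_{n,t}$ has a \emph{side} for each player $\alpha$. Layer
$k$ of side $\alpha$ has the following nodes for each stage $(k,j)$. An edge is
omitted if its end node does not exist.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\quad}c@{\quad}l@{\quad}l}
node & owner & priority & successors\\ \hline
\emph{head} $h^\alpha_{k,j}$ & $\alpha$ & $\pi(k,j)+\alpha$ &
 the entry of the track, $z^\alpha_{k,j}$\\
\emph{lure} $z^\alpha_{k,j}$, only for $k\ge2$ & $\alpha$ &
 $\pi(k,j)+2+\alpha$ & $s^{\opp}_{k-1,q}$\\
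\emph{switch} $s^\alpha_{k,j}$ & $\opp$ & $\pi(k,j)+4+\opp$ &
 $h^\alpha_{k,j}$, $s^\alpha_{k,j-1}$
\end{tabular}
\end{center}
It also has the following \emph{auxiliary} nodes, all of priority $\opp$.
\begin{itemize}
\item For each digit $j$, a \emph{test} $e^\alpha_{k,j}$, owned by $\opp$, with
edges to $s^\alpha_{k,j}$ and $s^{\opp}_{k,j+1}$.
\item For $1\le i\le t$ and $b\in\{0,1\}$, a \emph{literal} $l^\alpha_{k,i,b}$,
owned by $\alpha$. It has an edge to every test $e^\alpha_{k,j}$ such that bit
$i$ of $j$ is $b$.
\item A \emph{track}. This is a sequence of \emph{forks}, one for each pair
$(\ell,i)$ with $k<\ell\le n$ and $1\le i\le t$, followed by a \emph{hub}. Its
first node is the \emph{entry}. The fork for $(\ell,i)$ is owned by $\alpha$ and
has edges to two \emph{branches} $b=0,1$, owned by $\opp$. Branch $b$ has an
edge to $l^\alpha_{\ell,i,b}$ and an edge to the next node of the sequence. The
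hub is owned by $\opp$ and has edges to $h^\alpha_{k,1},\dots,h^\alpha_{k,q}$.
\end{itemize}
On side $\alpha$, heads and lures have default winner $\alpha$, while switches
and auxiliary nodes have default winner $\opp$. At most $8q+t(q+1)+6tn$ edges
start in one layer of one side.

A path from the entry to the hub in layer $k$ \emph{spells} a word
$w=w_{k+1}\cdots w_n$ of digits by its choice of branches. With the head
$h^\alpha_{k,j}$ it forms a cycle, which we call a \emph{loop} of \emph{type}
$(k,j,w)$. Each type has one loop on each side. By Lemma~\ref{le:closing}, a
closing creates at most one loop, and it does so at the head of that loop.

\subsection{Safe justifications of these games}
Fix a safe justification. A switch, a test or a track on side $\alpha$ is
\emph{on} if the switch, the test or the entry has hypothesis $\alpha$.
Otherwise it is \emph{off}.

A switch that is on is justified with all its edges. So the earlier switches of
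its layer and side are on too. Similarly, if the test $e^\alpha_{k,j}$ is on,
then $s^\alpha_{k,j}$ is on and $s^{\opp}_{k,j+1}$ is off, as far as they exist.
If a track is on, then $D$ contains exactly one path along it from the entry to
the hub, and we say that the track spells the word of this path. In that case
$D$ also contains all edges of the hub, and it continues from each chosen
branch through its literal to a test that is on.

\begin{lemma}\label{le:agree}
If two tracks on different sides are on, they spell the same digit for every
layer above both of them.
\end{lemma}
\begin{proof}
In such a layer $\ell$, each side has a test that is on. Let
$e^\alpha_{\ell,j}$ and $e^{\opp}_{\ell,j'}$ be on, and suppose that $j<j'$. Then
$s^{\opp}_{\ell,j'}$ is on and $s^{\opp}_{\ell,j+1}$ is off, which is impossible.
By symmetry, all tests of layer $\ell$ that are on have the same digit. Every
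bit chosen for this layer by either track agrees with that digit. \qed
\end{proof}

The next lemma limits the ways in which a switch of side $\alpha$ can be
justified for $\opp$.

\begin{lemma}\label{le:trap}
Let $(k,j)$ be a stage and suppose that the track of side $\alpha$ in layer $k$
is on. Let $x$ be a switch of side $\alpha$ from a stage before $(k,j)$, with
$H(x)=\opp$ and $\jl(x)\ge\pi(k,j)$. Then $s^{\opp}_{k,j}$ is on, and $D$
contains a path from $x$ to $s^{\opp}_{k,j}$ whose other nodes have priorities
below $\pi(k,j)$.
\end{lemma}
\begin{proof}
Choose a digit $a_\ell$ for each layer. Put $a_\ell=q$ for $\ell<k$ and
$a_k=j-1$. For $\ell>k$, choose $a_\ell$ such that $e^\alpha_{\ell,a_\ell}$ is on.
This is possible because the track is on.

We follow a path in $D$ from $x$, and stop if it meets $s^{\opp}_{k,j}$. All its
nodes have hypothesis $\opp$. At a justified $\opp$-node we take the edge in
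$D$. At a justified $\alpha$-node all edges are in $D$, and we choose as
follows. From a head, go to the track. At the fork for $(\ell,i)$, take the
branch given by bit $i$ of $a_\ell$. From a literal of layer $\ell$, go to
$e^\alpha_{\ell,a_\ell}$.

The path cannot meet $e^\alpha_{\ell,a_\ell}$ for $\ell>k$, since this test has
hypothesis $\alpha$. Until it stops, it therefore stays on side $\alpha$ and
visits only heads, auxiliary nodes, and switches of stages before $(k,j)$. All
visited nodes are justified: the heads because their default winner is
$\alpha$, and the others because their priorities are below $\jl(x)$.

The layer never decreases along the path. If the path were infinite, it would
eventually consist of the heads and the track of one layer. It would then be
won by $\alpha$, which contradicts safety. So it stops at $s^{\opp}_{k,j}$, and
this switch is on. The path arrives there from $e^\alpha_{k,j-1}$. It cannot get
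to that test after visiting a switch or a head of layer $k$. Hence all its
earlier nodes are auxiliary or lie in layers below $k$. \qed
\end{proof}

\begin{lemma}\label{le:final}
Every solution contains a loop of type $(k,q,q\cdots q)$ for each layer $k$.
\end{lemma}
\begin{proof}
Let $\alpha$ play as in the previous proof, with $a_\ell=q$ for all $\ell$. A
play from a switch of side $\alpha$ then stays on that side and ends up in the
heads and the track of one layer. So $\alpha$ wins it. In a solution, all
switches are therefore on. Hence $h^\alpha_{k,q}$ has hypothesis $\alpha$, while
its lure, if there is one, has hypothesis $\opp$. So this head uses the track.
The track spells $q\cdots q$, because only tests with digit $q$ can be on.
\qed
\end{proof}

\subsection{Counting the closings}
In a learning run, a type of loop can appear for the first time only through a
closing.

\begin{lemma}\label{le:step}
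Suppose that the first loop of type $(k,j,w)$ in a learning run is created by a
greedy closing. Let $J$ be the justification just before this step.
(a) If $j\ge2$, then $J$ contains a loop of type $(k,j-1,w)$.
(b) If $k\ge2$, then $J$ contains a loop of type $(k-1,q,w')$, where $w'$ is the
digit $j-1$ followed by $w$.
\end{lemma}
\begin{proof}
Let $\alpha$ be the side of the loop and let $\pi=\pi(k,j)$. The closing takes
place at $h^\alpha_{k,j}$. In $J$, the track of this head is on and spells $w$,
and its entry has level at least $\pi$.

Suppose that $k\ge2$. The lure $z^\alpha_{k,j}$ has a higher priority than its
head, so its level exceeds $\pr(h^\alpha_{k,j})$. As the closing is greedy, the
lure has hypothesis $\opp$. It is therefore justified, and its successor
\[ y=s^{\opp}_{k-1,q} \quad\text{is on, with }\jl(y)>\pi. \]

(a) The head $h^\alpha_{k,j-1}$ is reachable from the entry and has priority
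below $\pi$, so it is justified for $\alpha$. If it used its lure, the lure
would be justified for $\alpha$ for the same reason, and $y$ would be off. So
the head uses the track, which gives the required loop.

(b) We first show that $s=s^{\opp}_{k,j}$ is off. Suppose that it is on. Then
$h^{\opp}_{k,j}$ is justified for $\opp$, since its priority is below $\pr(s)$.
If this head uses its track, then by Lemma~\ref{le:agree} the justification $J$
already contains a loop of type $(k,j,w)$, a contradiction. Otherwise it uses
its lure, which is justified and leads to $x=s^\alpha_{k-1,q}$. We have
$H(x)=\opp$ and $\jl(x)\ge\pr(s)>\pi$. Lemma~\ref{le:trap} gives a path from $x$
back to $s$, and hence a cycle with highest priority $\pr(s)$. This cycle is won
by $\alpha$, but its nodes have hypothesis $\opp$. This contradicts safety, so
$s$ is off.

All nodes reachable from $y$ have hypothesis $\opp$ and level above $\pi$.
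Since $s$ is off, Lemma~\ref{le:trap} shows that
\begin{equation}\label{eq:star}
y\text{ reaches no switch of side $\alpha$ from a stage before }(k,j).
\end{equation}
The head $h^{\opp}_{k-1,q}$ is reachable from $y$ and justified. If it used a
lure, then $y$ would reach $s^\alpha_{k-2,q}$, against~\eqref{eq:star}. So it uses
its track, and $J$ contains a loop of some type $(k-1,q,w')$. By
Lemma~\ref{le:agree}, $w'$ agrees with $w$ above layer $k$.

It remains to find the digit of $w'$ for layer $k$. Let $e^{\opp}_{k,i}$ be a
test to which a chosen literal of this track leads. This test is on and $s$ is
off, so $i\le j-1$. Through the test, $y$ reaches $s^\alpha_{k,i+1}$, so
$i+1\ge j$ by~\eqref{eq:star}. Hence every such test has digit $j-1$, and the
track spells this digit. \qed
\end{proof}

\begin{theorem}\label{th:lower}
A learning run on $\mathcal G_{n,t}$ in which at most $r<n$ closings are not
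greedy has at least $q^{\,n-r}$ closings. In particular, there are games with at
most $m$ edges on which every greedy learning run has
$2^{\Omega(\sqrt{m\log m})}$ closings.
\end{theorem}
\begin{proof}
For $1\le k\le n$, let $F_k$ be the set of types $(k',j,w)$ such that $k'\le k$,
$w_\ell<q$ for $k'<\ell\le k$, and $w_\ell=q$ for $\ell>k$. These sets are
pairwise disjoint. Counting the types with $k'=1$ gives $|F_k|\ge q^k$.

A closing creates at most one loop. So for some $k\ge n-r$, all closings that
create a loop with a type in $F_k$ are greedy. The type $(k,q,q\cdots q)$ occurs
by Lemma~\ref{le:final}. Repeated use of Lemma~\ref{le:step} shows that all
types of $F_k$ occur. Each needs its own closing.

For the second claim, take $n=2^t$, so that $q=n-1$. The game then has at most
$30\,t\,n^2$ edges. Choose the largest $t$ for which this is at most $m$. Then
$m=\Theta(tn^2)$, and $\log q^n=\Theta(tn)=\Theta(\sqrt{m\log m})$. \qed
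\end{proof}

Together with Proposition~\ref{pr:tlrun} and Theorem~\ref{th:upper}, this gives
our main result.

\begin{corollary}\label{co:main}
Over the games with at most $m$ edges, the worst-case running time of tangle
learning is $2^{\Theta(\sqrt{m\log m})}$. So is the worst-case value of the
least number of closings in a greedy learning run.
\end{corollary}

Some restriction on closings is needed. Without it, $\mathcal G_{n,t}$ is solved
with $2nq$ closings: work from layer $n$ down to layer 1, and in each layer
close the loops with word $q\cdots q$ in the order of their stages.

\section{A lower bound for plain runs}\label{sec:plain}
Without recalls, a solver can be forced to close the same few cycles many
times. For $j\ge1$, let $\alpha_j=j\bmod 2$ and $\beta_j=1-\alpha_j$. The game
$\mathcal P_n$ has the following nodes for $1\le j\le n$.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}l}
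node & owner & priority & successors\\ \hline
$b_j$ & $\alpha_j$ & $3j+3$ & $u_j$\\
$u_j$ & $\alpha_j$ & $2+\alpha_j$ & $c_j$, $z_j$\\
$c_j$ & $\beta_j$ & $\beta_j$ & $u_j$, $b_{j+1}$\\
$z_j$ & $\alpha_j$ & $3j+2$ & $b_1$
\end{tabular}
\end{center}
The last node $b_{n+1}$ has priority $3n+6$ and only a self-loop, so it is won
by $\alpha_n$. There are $6n+1$ edges. Let $C_j$ be the cycle through $u_j$ and
$c_j$. It is won by $\alpha_j$. By Lemma~\ref{le:closing}, the steps that create
$C_j$ are exactly the closings at $u_j$.

\begin{lemma}\label{le:path}
Let $J$ be safe, let $1\le k\le n$, and suppose that $\jl(b_1)>\pr(b_k)$. Then
$J$ contains the path $b_1,u_1,c_1,b_2,\dots,c_k,b_{k+1}$. For $i\le k$, it
contains $C_i$ if and only if $\alpha_i=H(b_1)$.
\end{lemma}
\begin{proof}
Every node of index at most $k$ that is reachable from $b_1$ is justified.
Suppose that the path has reached $b_i$, and so $u_i$, with $i\le k$.

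If $H(b_1)=\alpha_i$, then $u_i$ does not use $z_i$. Otherwise there would be a
cycle through $b_1$ with highest priority $\pr(b_i)$, won by $\beta_i$. So $u_i$
uses $c_i$, and both edges of $c_i$ are in $D$.

If $H(b_1)=\beta_i$, then both edges of $u_i$ are in $D$. Safety excludes the
cycle $C_i$, so $c_i$ uses $b_{i+1}$. \qed
\end{proof}

\begin{theorem}\label{th:plain}
A plain run on $\mathcal P_n$ whose closings at $u_1,\dots,u_n$ are greedy has
at least $2^{\lfloor(n-1)/3\rfloor}$ closings. Hence greedy plain runs need
$2^{\Omega(m)}$ steps in the worst case.
\end{theorem}
\begin{proof}
At a greedy closing at $u_j$, the node $z_j$ has hypothesis $\beta_j$ and is
justified. So $H(b_1)=\beta_j$ and $\jl(b_1)\ge3j+2$. For $j\ge2$,
Lemma~\ref{le:path} with $k=j-1$ gives the following, both just before and just
after the step:
\begin{quote}
$(*)$ for $i<j$, the nodes $b_i$ and $u_i$ are justified, and $C_i$ is present
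if and only if $j-i$ is odd.
\end{quote}

A \emph{$j$-segment} is a part of the run that ends with a closing at $u_j$, and
starts at the beginning of the run or just after a closing at some $u_k$ with
$k>j$. We show by induction that it has at least
$f(j)=2^{\lfloor(j-1)/3\rfloor}$ closings. This is clear for $j\le3$.

Let $j\ge4$. By $(*)$, the cycle $C_{j-1}$ is present at the end of the segment.
Suppose that it is present throughout. Then the segment starts after a closing,
so $b_j$ and $u_j$ are justified at its start. While $C_{j-1}$ is present, $D$
contains the edge from $c_{j-1}$ to $b_j$. A node becomes unjustified only
together with all nodes that reach it. So $b_j$ and $u_j$ stay justified. But
$u_j$ is unjustified before its closing, a contradiction.

The segment therefore contains a closing at $u_{j-1}$. By $(*)$, the cycle
$C_{j-3}$ is absent after this closing and present at the end. So a closing at
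$u_{j-3}$ follows. We have found a $(j-1)$-segment and then a $(j-3)$-segment,
and $f(j-1)+f(j-3)\ge f(j)$.

In a solution, Lemma~\ref{le:path} gives $H(b_1)=H(b_{n+1})=\alpha_n$, so $C_n$
is present. The run thus contains an $n$-segment. \qed
\end{proof}

This bound is tight up to the constant in the exponent. There are at most
$\binom{N+d+1}{N}\le2^{2N+1}$ sizes, so every sequence of \Just{} steps has
length $2^{O(N)}$.

A closing can raise many levels at once. So the step that gives the largest
size need not be greedy. On $\mathcal P_n$, however, it is.

\begin{corollary}\label{co:size}
If one always performs a \Just{} step whose result has maximal size, with any
rule for ties, then solving $\mathcal P_n$ takes $2^{\Omega(n)}$ steps.
\end{corollary}
\begin{proof}
Call a step \emph{large} if it changes the number of justified nodes of some
level above 3. Every step increases the size, so a large step is taken whenever
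one is executable.

A closing at $u_j$ requires that $u_j$ is unjustified and $H(c_j)=\alpha_j$.
Whenever $H(c_j)=\alpha_j$, a reset of $u_j$ also resets $c_j$. So this situation
can only begin with a step that justifies $c_j$ for $\alpha_j$ while $u_j$ is
unjustified. That step affects no other node and gives $c_j$ a level of at most
3. It is not large, so no large step was executable. In particular
$H(z_j)=\beta_j$, as otherwise justifying $u_j$ by $z_j$ would be large.

After this step, no step at $c_j$ is executable, and there is still no large
step at a node other than $u_j$. The closing at $u_j$ is large, since it gives
$u_j$ the level of $b_{j+1}$. So it is taken next, and it is greedy.
Theorem~\ref{th:plain} applies. \qed
\end{proof}

\subsubsection{Discussion}
The balance between light and heavy transitions in Theorem~\ref{th:upper} is
the one that Jurdzi\'nski, Paterson and Zwick~\cite{jpz} use for their
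subexponential algorithm. They add an exhaustive search for small dominions to
the recursive algorithm. Tangle learning needs no such search, because a small
tangle can be new only once.

The games $\mathcal G_{n,t}$ use two ideas of the Two Counters games~\cite{tc}.
Each player is distracted until the other has made progress, and the tangles of
a digit depend on the higher digits. Our argument concerns the first occurrence
of each type of loop, so it does not depend on a schedule. The factor
$\sqrt{\log m}$ in the exponent comes from letting the $q$ stages of a layer
share one track. Lower bounds for Zielonka's algorithm were given by
Friedmann~\cite{friedmann} and by Gazda and Willemse~\cite{gw}. Benerecetti,
Dell'Erba and Mogavero~\cite{robust} made such bounds robust against
memoization and decomposition. Theorem~\ref{th:plain} instead covers every
order of steps in a greedy plain run.

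The lower bounds do not apply to solvers that work with unsafe intermediate
results, as Parys's algorithm~\cite{parys} does, or to solvers that freely close
cycles in the presence of a higher-level alternative.

\section{Conclusion}\label{sec:concl}
We have determined the worst-case cost of greedy solving with safe
justifications, up to constants in the exponent. It is $2^{\Theta(m)}$ with
\Just{} steps and resets, and $2^{\Theta(\sqrt{m\log m})}$ when old cycles may be
reused. Tangle learning attains the second bound. Consequently, no rule for
ordering, interrupting or restarting such a solver makes it quasi-polynomial.
To do better, a solver that keeps its justification safe must create some new
cycles by other means than greedy closings.

Three questions remain. (i) In terms of the number of nodes, our bounds for
tangle learning are $2^{\Omega(\sqrt{N\log N})}$ and $2^{O(\sqrt N\log N)}$.
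Which is right on dense games? (ii) What is the exact dependence on the number
of priorities? (iii) Is there a simple rule for non-greedy closings that gives
a polynomial bound and keeps the practical speed of tangle learning?

\end{document}
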